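# Gradient Temporal-Difference Learning Is Necessary for Off-Policy Prediction and Has No Counterpart for Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal-difference (GTD) algorithms converge off-policy with linear function approximation because they are primal-dual methods. This paper proves a converse. We consider time-invariant update rules, linear or nonlinear, that keep any finite number of weight vectors and move them along the features of the current transition, by amounts that depend on the predictions and the reward. We ask which rules find an exactly representable value function when the sampling distribution may switch among finitely many distributions of full support. For prediction, every such rule contains a GTD pair: one vector descends a Lagrangian of the Bellman equation, and other vectors supply the multiplier. We list all convergent linear rules with two vectors. The list contains a new algorithm whose expected on-policy update is exactly that of TD(0). For control, no convergent rule exists, even for deterministic problems with two actions.

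**Index Terms:** Reinforcement learning, temporal-difference learning, off-policy learning, saddle-point problem, converse Lyapunov theorem.

## I. Introduction

Tabular temporal-difference (TD) learning [2] and Q-learning [3] converge under any behavior that keeps updating every state-action pair, even if that behavior reacts to the learner [4]. With linear function approximation, both can diverge [5], [6]. Gradient temporal-difference (GTD) algorithms [7], [8] restore convergence for prediction at linear cost per step. Lee, Lim, Park and Choi [1] derived further versions from saddle-point problems and proposed primal-dual gradient dynamics as a general template for convergence proofs.

Such a template gives sufficient conditions. It does not say whether a different mechanism could work, whether stability must cost the on-policy speed of TD, or whether some update of the same kind solves the control problem. The goal of this paper is to answer these questions for a class of rules that contains TD(0), Q-learning and the usual GTD algorithms. We require convergence when the features represent the solution exactly and the behavior switches among finitely many distributions, each satisfying the assumptions of [1]. The contributions are as follows.

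1. **A converse theorem.** Every rule in the class either has one quadratic Lyapunov function for all problems, or can be kept away from the solution forever on some finite problem (Theorem 1).
2. **Prediction.** Every convergent rule contains a GTD pair. Both the auxiliary vector and the direction $\phi-\gamma\phi'$ are forced, even for nonlinear rules (Theorem 2). For linear rules we obtain an explicit form, and for two vectors a necessary and sufficient condition (Theorem 3 and Corollary 1).
3. **A new algorithm.** One member of this family uses a single step-size and has exactly the expected update of TD(0) on every on-policy problem (Theorem 4).
4. **Control.** No rule in the class is convergent, whatever its nonlinearity and its number of vectors (Theorem 5).

Related previous works are as follows. The saddle-point view of GTD is due to [9], [10], and other versions appear in [11]–[13]. These papers analyze particular algorithms, as do the counterexamples in [5], [6]. For control, Greedy-GQ [14] is known to reach stationary points of a nonconvex objective under a fixed behavior. The lower bounds of [15], [16] concern sample size and computation, and do not exclude asymptotic convergence.

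A stable switched system need not have a quadratic Lyapunov function [17]. Quadratic certificates are nevertheless known to be necessary for robustness against structured time-varying perturbations [18], [19], and Gram matrices are used to find them for optimization methods [20]. Our separation argument follows those ideas. Our sufficiency proof is a stochastic form of the dwell-time argument in [21]. Hybrid TD [22] also reduces to TD on-policy, using the behavior policy's TD matrix and a second step-size; see also [23]. Theorem 4 uses neither. It rests on writing the symmetric part of the on-policy TD matrix as a sum of squares, as in [24], [25].

## II. Preliminaries

### A. Markov decision process

Fix $\gamma\in(0,1)$. A *problem* consists of a finite state space, $n$ actions in each state, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$, and features $\phi(s,a)\in\mathbb R^q$ whose matrix $\Phi$ has full column rank. It is *realizable* if the optimal action-value function is $Q^*=\Phi\theta^*$ for some $\theta^*$.

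The case $n=1$ is *prediction*: the target policy is absorbed into $P$, and $Q^*$ is its value function. The case $n\ge2$ is *control*. The *unit problem* has one state, $q=1$, all features equal to $1$, and all rewards equal to $1-\gamma$. Its solution is $\theta^*=1$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

### B. Sampling with a changing behavior

Step-sizes are deterministic and satisfy
$$\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{1}$$
A distribution $d$ on state-action pairs is *admissible* if it is positive and
$$A_{d,\pi}=\mathbb E_d\big[\phi(s,a)\,(\phi(s,a)-\gamma\phi(s',\pi(s')))^T\big]$$
is nonsingular for every deterministic policy $\pi$. For $n=1$ these are the assumptions of [1], and we write $A_d$ and $b_d=\mathbb E_d[r\phi]$.

A *schedule* consists of a finite set $\mathcal D$ of admissible distributions, a number $\tau>0$, and a way of choosing from $\mathcal D$. The iterations are split into consecutive blocks, each ending as soon as its step-sizes sum to at least $\tau$. At the start of a block, some $d\in\mathcal D$ is chosen as a function of the past. Within the block, transitions are drawn independently with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot|s_k,a_k)$.

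The sampling model of [1] corresponds to $|\mathcal D|=1$. Tabular TD and Q-learning converge under every schedule [4].

### C. Basics of stability and stochastic approximation

We use three standard results.

**Lemma 1** (Hautus test and Lyapunov's theorem [26]). *Let $L$ be a linear map on a finite-dimensional real space $\mathbb V$, and let $\mathbb U$ be a subspace. Suppose that $\operatorname{Re}\mu<0$ whenever a nonzero complex linear functional $\psi$ vanishes on $\mathbb U$ and satisfies $\psi\circ L=\mu\psi$. Then there are a linear map $J:\mathbb V\to\mathbb U$ and an inner product $(\cdot,\cdot)_*$ such that $(\Delta,L\Delta+J\Delta)_*<0$ for all $\Delta\ne0$.*

**Lemma 2** ([27, Thm. 6.6 and Cor. 6.6.2]). *For convex sets $\mathcal A,\mathcal B$ and a linear map $L$, relative interiors satisfy $\operatorname{ri}(L\mathcal A+\mathcal B)=L(\operatorname{ri}\mathcal A)+\operatorname{ri}\mathcal B$.*

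**Lemma 3** (Robbins and Siegmund [28]). *Let $V_k,Y_k\ge0$ be adapted, and suppose that $\mathbb E[V_{k+1}|\mathcal F_k]\le(1+\epsilon_k)V_k+\epsilon_k-Y_k$ with $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then, with probability one, $V_k$ converges and $\sum Y_k<\infty$.*

## III. Review of GTD and the Class of Update Rules

Write $\phi_k$ and $\phi_k'$ for the current and next features in a prediction problem, and let $\delta_k=r_k+\gamma\phi_k'^T\theta_k-\phi_k^T\theta_k$. GTD2 [8] is
$$\theta_{k+1}=\theta_k+\alpha_k(\phi_k^T\lambda_k)(\phi_k-\gamma\phi_k'),\qquad \lambda_{k+1}=\lambda_k+\alpha_k(\delta_k-\phi_k^T\lambda_k)\phi_k .$$
It is the stochastic primal-dual method for the Lagrangian $\lambda^T(b_d-A_d\theta)-\frac12\mathbb E_d(\phi^T\lambda)^2$. It moves its vectors along the observed features, with coefficients computed from the predictions and the reward. We keep only this last property.

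Let $Z_k\in\mathbb R^{q\times2n}$ have as columns the features of all actions at $s_k$, with $a_k$ first, followed by the features of all actions at $s_k'$. A *rule* with $m$ vectors updates $X_k\in\mathbb R^{q\times m}$ by
$$X_{k+1}=X_k+\alpha_k\big(Z_kF(Z_k^TX_k,r_k)+X_kM\big). \tag{2}$$
The map $F:\mathbb R^{2n\times m}\times\mathbb R\to\mathbb R^{2n\times m}$ and the matrix $M\in\mathbb R^{m\times m}$ may depend on $\gamma$ and $n$, but not on the problem.

The class contains TD(0), residual gradient, Q-learning and GTD3. With fixed step-size ratios and regularization weights, it also contains GTD, GTD2, TDC, TDRC, GTD4, GTD5 and Greedy-GQ. The term $X_kM$ allows weight decay, momentum and averaged target weights. All rules are assumed to satisfy the following.

**Assumption 1.**

1. $F$ is measurable, and $\|F(y,r)\|\le c(1+\|y\|+|r|)$ for some $c$.
2. There is $v\ne0$ such that, on the unit problem, $X_k\to v^T$ for every $X_0$ and all step-sizes satisfying (1).
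3. If $n=1$, $F$ is continuous. If $n\ge2$, then for every $(y,r)$ there are vectors $u_i\to0$ such that $F$ is continuous at $(y+u_iv^T,r)$ and $F(y+u_iv^T,r)\to F(y,r)$.

Item 2 asks only for a unique limit on the simplest problem. Item 3 holds for every continuous $F$, and it also allows greedy actions with ties broken in a fixed order.

**Definition 1.** A rule is *off-policy convergent* if there is $\xi\in\mathbb R^m$ such that $X_k\xi\to\theta^*$ with probability one, for every realizable problem, schedule, initial point and step-size sequence (1).

**Problem 1.** Determine the off-policy convergent rules.

We first remove redundant vectors. Call a subspace $E$ of row vectors *invariant* if $EM\subseteq E$, and the rows of $F(y,r)$ lie in $E$ whenever the rows of $y$ do. If the rows of $X_0$ lie in $E$, so do those of every $X_k$. Starting the unit problem at zero shows that $v^T\in E$.

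A rule is *reduced* if it has no proper invariant subspace. Restricting a rule to its smallest invariant subspace gives a reduced rule. This restriction preserves Assumption 1, off-policy convergence, and all trajectories started at zero. It therefore suffices to study reduced rules.

## IV. A Converse Theorem

A *local model* describes one state-action pair. It is a finite list of outcomes $j$, with probabilities $p_j$, rewards $r_j$, predictions $y_j\in\mathbb R^{2n\times m}$ and true values $z_j\in\mathbb R^{2n}$. The first $n$ rows of $y_j$ and $z_j$ do not depend on $j$, and the true values satisfy the Bellman equation
$$z_j(1)=\sum_ip_i\Big(r_i+\gamma\max_{l>n}z_i(l)\Big). \tag{3}$$
For $n\ge2$ we allow only local models with a single outcome. A local model is *regular* if $F$ is continuous at each $(y_j,r_j)$.

**Definition 2.** A rule is *passive* if there is a symmetric $H\succeq0$ such that $v^THv=1$, $MHv=0$, $MH+HM^T\preceq0$, and
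$$\sum_jp_j\big\langle F(y_j,r_j),\,(y_j-z_jv^T)H\big\rangle\le0\quad\text{for every local model.} \tag{4}$$

For prediction, passivity implies that $\|(X-\theta^*v^T)H^{1/2}\|^2$ is nonincreasing along the ODE model of (2), for every realizable problem and every behavior.

**Definition 3.** A *trap* consists of a realizable problem, a schedule, a compact set $\mathcal K$ on which $[X,\theta^*]$ has full column rank, and a constant $C$. We require that, for a nonempty open set of initial points and all step-sizes (1),
$$\Pr(X_k\in\mathcal K\text{ for all }k)\ge1-C\sum_k\alpha_k^2 .$$

On $\mathcal K$, the span of all the weight vectors stays a fixed positive distance from $\theta^*$. Hence a rule with a trap is not off-policy convergent.

**Theorem 1.** *Every reduced rule is passive or has a trap with $m+1$ features.*

The proof treats the behavior as a controller acting on a Gram matrix. Put $\tilde X=[X,\theta^*]$, $G=\tilde X^T\tilde X$, $\tilde y=[y,z]$, $\tilde F=[F,0]$ and $\tilde M=\operatorname{diag}(M,0)$. When a given pair is sampled, the expected change in $G$ is $\alpha_k(L(G)+\Gamma)+O(\alpha_k^2)$, where
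$$L(G)=G\tilde M+\tilde M^TG,\qquad \Gamma=\sum_jp_j\big(\tilde y_j^T\tilde F(y_j,r_j)+\tilde F(y_j,r_j)^T\tilde y_j\big). \tag{5}$$
We call $\Gamma$ the *velocity* of the local model. When $\tilde X$ has full column rank, suitable features produce any local model. The available velocities therefore do not depend on $X$, and the nonlinear rule gives rise to a linear control system for $G$.

Both terms in (5) lie in the space $\mathbb V$ of symmetric matrices of size $m+1$ whose last diagonal entry is zero. Write
$$\tilde H=\begin{bmatrix}H&h\\h^T&0\end{bmatrix}\in\mathbb V,\qquad L^*(\tilde H)=\tilde M\tilde H+\tilde H\tilde M^T\in\mathbb V .$$
Call $\tilde H$ *monotone* if $L^*(\tilde H)\preceq0$ and $\operatorname{tr}(\tilde H\Gamma)\le0$ for every regular velocity $\Gamma$. By item 3 of Assumption 1, every velocity is a limit of regular ones, so the inequality then holds for all velocities.

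**Lemma 4.**

*(a) If $\tilde H$ is monotone, then $H\succeq0$ and $h=-Hv$.*

*(b) Let $\tilde H\in\mathbb V+i\mathbb V$ be nonzero. If $\operatorname{tr}(\tilde H\Gamma)=0$ for every regular velocity and $L^*(\tilde H)=\mu\tilde H$, then $\operatorname{Re}\mu<0$.*

*Proof.* On the unit problem, (2) is a deterministic recursion $x_{k+1}=x_k+\alpha_kU(x_k)$ for a row vector, with $\|U(x)\|\le c_1(1+\|x\|)$. Take $\alpha_k=1/(4c_1(k+k_0))$ with $k_0\ge1$. Then
$$1+\|x_k\|\le e^{1/4}(1+\|x_0\|)\big((k+k_0)/k_0\big)^{1/4},$$
so $\sum_k\alpha_k^2\|U(x_k)\|^2=O(1/k_0)$ for fixed $x_0$.

Let $\tilde x=[x,1]$ and $V(x)=\tilde x\tilde H\tilde x^T=xHx^T+2xh$. Each step is a local model with some velocity $\Gamma_k$, and
$$V(x_{k+1})=V(x_k)+\alpha_k\big(\operatorname{tr}(\tilde H\Gamma_k)+\tilde x_kL^*(\tilde H)\tilde x_k^T\big)+\alpha_k^2U(x_k)HU(x_k)^T .$$

In case (a), the middle term is nonpositive. Sum over $k$, use $x_k\to v^T$, and let $k_0\to\infty$. This gives $V(v^T)\le V(x_0)$ for every $x_0$, which is the claim.

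In case (b), the first two terms equal $(1+\alpha_k\mu)V(x_k)$. If $\operatorname{Re}\mu\ge0$, then $|1+\alpha_k\mu|\ge1$, and the same argument gives $|V(x_0)|\le|V(v^T)|$ for every $x_0$. A bounded polynomial is constant, so $\tilde H=0$, a contradiction. ∎

**Proposition 1.** *If zero is the only monotone matrix, the rule has a trap with $q=m+1$. For $n\ge2$, the problem is deterministic, and for all $X\in\mathcal K$ and $\xi\neq0$, no policy that is greedy for $\Phi X\xi$ is optimal.*

The proof is given in Appendix A.

*Proof of Theorem 1.* By Proposition 1, we may assume that a nonzero monotone $\tilde H$ exists. By Lemma 4, $h=-Hv$ and $0\ne H\succeq0$. The inequality $\operatorname{tr}(\tilde H\Gamma)\le0$ is then (4). Since $L^*(\tilde H)\preceq0$ has last diagonal entry zero, we also have $MHv=0$ and $MH+HM^T\preceq0$. It remains to show that $Hv\ne0$, for then $H$ can be normalized.

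Suppose that $Hv=0$. Then (4) gives $\langle F(y,r),yH\rangle\le0$ for all $(y,r)$. Let $yH=0$, and assume first that $F$ is continuous at $(y,r)$. Apply the inequality at $y+t\Delta$, divide by $t>0$, and let $t\to0$. We obtain $\langle F(y,r)H,\Delta\rangle\le0$ for every $\Delta$, so $F(y,r)H=0$. Because $v^TH=0$, item 3 of Assumption 1 extends this to every $y$ with $yH=0$.

If a row vector satisfies $xH=0$, then $x(MH+HM^T)x^T=0$. Semidefiniteness gives $x(MH+HM^T)=0$, that is, $xMH=0$. Thus $\{x:xH=0\}$ is a proper invariant subspace, which is impossible for a reduced rule. ∎

## V. Prediction

### A. General rules

Here $n=1$ and $Z=[\phi,\phi']$. Passivity determines the shape of the update.

**Theorem 2.** *Let a reduced prediction rule be off-policy convergent. There is an invertible matrix $T$ such that $XT=[\theta,\lambda,\zeta]$, with $\theta\in\mathbb R^q$, $\lambda\in\mathbb R^{q\times\ell}$, $\ell\ge1$ and $\zeta$ possibly empty, and*
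$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k\,g(\phi_k^TX_k)\,(\phi_k-\gamma\phi_k'),\\ \lambda_{k+1}&=\lambda_k+\alpha_k\big(Z_kf(Z_k^TX_k,r_k)-\lambda_kN_0\big).\end{aligned} \tag{6}$$
*Here $N_0+N_0^T\succeq0$, and the scalar $g$ vanishes whenever $\phi^T\lambda=0$. With $\delta=r+\gamma\phi'^T\theta-\phi^T\theta$, all arguments satisfy*
$$\langle f(Z^TX,r),Z^T\lambda\rangle\le g(\phi^TX)\,\delta . \tag{7}$$
*In particular, no rule with one weight vector is off-policy convergent.*

Thus $\theta$ takes a gradient step on the Lagrangian term $g\delta$, with the multiplier $g$ held fixed. The multiplier cannot depend on the reward or the next state of the current transition.

*Proof.* Let $H$ be given by Theorem 1. By the Cauchy–Schwarz inequality, $H-Hvv^TH\succeq0$. Write this matrix as $RR^T$, where $R$ has full column rank $\ell$. Then $R^Tv=0$, so $[Hv,R]$ has full column rank, and we extend it to an invertible $T$.

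Put $y^\theta=yHv$, $y^\lambda=yR$, $f^\theta=FHv$ and $f=FR$. Inequality (4) becomes
$$\sum_jp_j\big[(f_j^\theta)^T(y_j^\theta-z_j)+\langle f_j,y_j^\lambda\rangle\big]\le0. \tag{8}$$

First take one outcome, with $z=(r+\gamma t,t)^T$. Since $t\in\mathbb R$ is arbitrary, its coefficient in (8) vanishes. Hence $f^\theta=g(y,r)(1,-\gamma)^T$ for a scalar $g$, and the remaining terms give (7).

Next take two equally likely outcomes $(y_1,r_1)$ and $(y_2,r_2)$ with the same first row of predictions. Give them next-state true values $t$ and $-t$, and current true value $(r_1+r_2)/2$. Then (3) holds for every $t$. The coefficient of $t$ in (8) is $\frac\gamma2(g(y_1,r_1)-g(y_2,r_2))$, and it must vanish. So $g$ depends only on the first row $\phi^TX$.

If $y^\lambda=0$, then (7) gives $g\delta\ge0$ for every $r$, so $g=0$. As $g$ ignores the second row, it vanishes whenever $\phi^T\lambda=0$.

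The term $XM$ contributes $XMHv=0$ to $\theta$ and $XMR$ to $\lambda$. Moreover,
$$\langle XMR,\lambda\rangle=\operatorname{tr}(XMHX^T)\le0 .$$
For fixed $\lambda$, the left side is affine in $(\theta,\zeta)$ and bounded above, so it does not depend on them. Hence $XMR=-\lambda N_0$ with $N_0+N_0^T\succeq0$.

Finally, $g\not\equiv0$, because on the unit problem $\theta_k\to v^THv=1$ from every initial point. Therefore $\ell\ge1$. ∎

### B. Linear rules

A rule is *linear* if $F$ is linear in $(y,r)$. Consider the recursion
$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k(\phi_k^T\lambda_k\kappa)(\phi_k-\gamma\phi_k'),\\ \lambda_{k+1}&=\lambda_k+\alpha_k\big(\delta_k\phi_k\kappa^T-Z_kN(Z_k^T\lambda_k)-\lambda_kN_0\big).\end{aligned} \tag{9}$$
Here $0\ne\kappa\in\mathbb R^\ell$, $N_0+N_0^T\succeq0$, and $N$ is a linear map on $\mathbb R^{2\times\ell}$ with $\langle N(w),w\rangle\ge0$ for all $w$. This is GTD2 with a general damping of the dual vectors. Its *dissipation* is
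$$D_d(\lambda)=\mathbb E_d\langle N(Z^T\lambda),Z^T\lambda\rangle+\langle\lambda N_0,\lambda\rangle\ge0 .$$

**Theorem 3.**

*(a) In every reduced, linear, off-policy convergent prediction rule, the vectors $(\theta,\lambda)$ of Theorem 2 obey (9).*

*(b) Conversely, consider a problem and a schedule such that $D_d$ is positive definite and $A_d\theta^*=b_d$ for every $d\in\mathcal D$. Then the iterates of (9) satisfy $\theta_k\to\theta^*$ and $\lambda_k\to0$ with probability one.*

The equation $A_d\theta^*=b_d$ holds for all $d$ in a realizable problem. For a fixed behavior it defines the TD fixed point, and realizability is not needed.

*Proof.* For (a), the function $g$ is linear, is not identically zero, and vanishes when $\phi^T\lambda=0$. So $g=\phi^T\lambda\kappa$ with $\kappa\ne0$. Define the linear map $N(y,r)=\delta\,(1,0)^T\kappa^T-f(y,r)$. By (7), $\langle N(y,r),y^\lambda\rangle\ge0$. For each fixed $y^\lambda$, this expression is affine in the other arguments and bounded below, so it does not depend on them. Hence $N$ depends only on $y^\lambda$, and (6) becomes (9). Part (b) is proved in Appendix B. ∎

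For two vectors the description is exact.

**Corollary 1.** *A linear prediction rule with two vectors is off-policy convergent if and only if, after an invertible linear change of the two vectors, it reads*
$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k\kappa(\phi_k^T\lambda_k)(\phi_k-\gamma\phi_k'),\\ \lambda_{k+1}&=\lambda_k+\alpha_k\big(\kappa\delta_k\phi_k-Z_kWZ_k^T\lambda_k-w_0\lambda_k\big),\end{aligned} \tag{10}$$
*where $\kappa\ne0$, $w_0\ge0$, the $2\times2$ matrix $W$ satisfies $W+W^T\succeq0$, and*
$$w_0+(1,\nu)\,W\,(1,\nu)^T>0\qquad\text{for }\nu=-1,0,1. \tag{11}$$

*Proof.* A convergent rule with two vectors is reduced, by Theorem 2. Theorem 3(a) then gives (10).

Suppose that (11) fails for some $\nu$. Take $q=1$, zero rewards, and a problem in which $\phi'=\nu\phi$ always holds. For $\nu=1,-1,0$ respectively, use a self-loop, a cycle with features $\pm1$, and a state leading to an absorbing state with feature zero. The damping vanishes. Each step rotates $(\theta,\lambda)$ through the angle $\arctan(\alpha_k\kappa(1-\gamma\nu)\phi_k^2)$ and does not decrease its norm. These angles tend to zero, and their sum diverges with probability one. From a nonzero initial point, no nonzero combination of $\theta$ and $\lambda$ tends to $\theta^*=0$. The zero combination fails on the unit problem.

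Conversely, assume (11), and suppose that $D_d(\lambda)=0$ for some $\lambda\ne0$. Then $w_0=0$, and the nonzero function $e=\Phi\lambda$ satisfies $(e(s),e(s'))^T\in\ker(W+W^T)$ on every possible transition. By (11), this kernel is not the whole plane, so it is spanned by some $(1,\nu)^T$. Thus $e(s')=\nu e(s)$ always holds. Since $e$ takes finitely many values, $\nu\in\{-1,0,1\}$, contradicting (11). So $D_d$ is positive definite, and Theorem 3(b) applies. ∎

## VI. Balanced GTD

GTD and GTD2 damp the dual vector without using the next-state features. Corollary 1 shows that this restriction is unnecessary. Choose
$$\kappa=1,\qquad w_0=0,\qquad W=\begin{bmatrix}1&-\gamma\\-\gamma&1\end{bmatrix}.$$
This is the primal-dual method for the Lagrangian
$$\lambda^T(b_d-A_d\theta)-\tfrac12\mathbb E_d\big[(\phi^T\lambda)^2-2\gamma(\phi^T\lambda)(\phi'^T\lambda)+(\phi'^T\lambda)^2\big].$$
Using $u=\theta+\lambda$ as the estimate gives the following algorithm.

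> **Algorithm 1: Balanced GTD**
>
> Choose step-sizes $(\alpha_k)$ and initial vectors $u_0,\lambda_0$. For $k=0,1,\ldots$:
>
> 1. Observe $(\phi_k,r_k,\phi_k')$ and set $\hat\delta_k=r_k+\gamma\phi_k'^Tu_k-\phi_k^Tu_k$.
> 2. Update
> $$u_{k+1}=u_k+\alpha_k\big[\hat\delta_k\phi_k+(\phi_k^T\lambda_k)\phi_k-(\phi_k'^T\lambda_k)\phi_k'\big],$$
> $$\lambda_{k+1}=\lambda_k+\alpha_k\big[\hat\delta_k\phi_k+(\gamma\phi_k^T\lambda_k-\phi_k'^T\lambda_k)\phi_k'\big].$$

**Theorem 4.** *Algorithm 1 is off-policy convergent. For any prediction problem and any fixed admissible $d$, $u_k\to A_d^{-1}b_d$ with probability one. If $d$ is stationary for $P$, then*
$$\mathbb E[u_{k+1}-u_k\,|\,\mathcal F_k]=\alpha_k(b_d-A_du_k),$$
*which is the expected update of TD(0).*

*Proof.* Put $\theta=u-\lambda$, so that $\hat\delta=\delta-(\phi-\gamma\phi')^T\lambda$. Substitution gives (10) with the matrix $W$ above. Since $W\succ0$ and $\Phi$ has full column rank, Theorem 3(b) proves the first two claims. If $d$ is stationary, then $\mathbb E_d[\phi\phi^T]=\mathbb E_d[\phi'\phi'^T]$, so the two correction terms in the update of $u$ cancel in expectation. ∎

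**Remark 1.** If actions are drawn from a behavior policy, multiply both increments by the importance ratio. Conditional means are unchanged, and the proof in Appendix B still applies.

## VII. Control

**Theorem 5.** *For $n\ge2$, no rule is off-policy convergent. More precisely, every reduced rule with $m$ vectors has a trap in a deterministic realizable problem with $m+1$ features. While the iterates remain in the trap, no nonzero combination of the weight vectors has an optimal greedy policy.*

*Proof.* By Theorem 1 and Proposition 1, it suffices to show that no rule is passive. Suppose that $H$ satisfies Definition 2. Fix $(y,r)$ and put $f=F(y,r)Hv\in\mathbb R^{2n}$. By (4),
$$f^Tz\ge\langle F(y,r),yH\rangle\qquad\text{whenever } z(1)=r+\gamma\max_{l>n}z(l). \tag{12}$$

For $i=1,\ldots,n$, define $z^i\in\mathbb R^{2n}$ as follows. Its first $n$ entries are $1$, its entry $n+i$ is $1/\gamma$, and its other entries are $(n-1/\gamma)/(n-1)$, which is less than $1$.

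Let $e_1$ be the first coordinate vector. For every $t\ge0$, the vector $re_1+tz^i$ satisfies the constraint in (12). Letting $t\to\infty$ gives $f^Tz^i\ge0$. The average of the $z^i$ is the all-ones vector, so
$$\mathbf 1^TF(y,r)Hv\ge0\qquad\text{for all }(y,r).$$

On the unit problem, $Z_k=\mathbf 1^T$. Since $MHv=0$, the number $X_kHv$ is nondecreasing. Starting from $X_0=2v^T$, it is always at least $2$. But Assumption 1 requires it to tend to $v^THv=1$, a contradiction. ∎

**Remark 2.** Inequality (4) is linear in the true values. It therefore cannot distinguish the Bellman optimality equation from its convex hull, the Bellman inequality $z(1)\ge r+\gamma\max_{l>n}z(l)$. This is why a passive rule can never correct a uniform overestimate. For prediction, the Bellman equation already defines a convex set.

Time invariance cannot be dropped from Theorem 5. A vanishing weight, which [1] uses as a heuristic for speed, removes the obstruction on deterministic problems. The next recursion is a penalty method for the approximate linear program of [29].

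**Proposition 2.** *Let $\sigma_k\ge0$, $\sigma_k\to0$ and $\sum\alpha_k\sigma_k=\infty$. Let $\phi_k'$ be the feature of a greedy action at $s_k'$, and let $\delta_k$ be the corresponding TD error. On every deterministic realizable problem and under every schedule, the recursion*
$$\theta_{k+1}=\theta_k+\alpha_k\big[\mathbb 1\{\delta_k>0\}(\phi_k-\gamma\phi_k')-\sigma_k\phi_k\big]$$
*converges to $\theta^*$ with probability one.*

*Proof.* Let $e=\Phi(\theta_k-\theta^*)$. Let $B$ be the largest positive part of the TD error over all pairs, and let $\varepsilon$ be the smallest sampling probability.

The Bellman equation gives $(\phi_k-\gamma\phi_k')^T(\theta_k-\theta^*)\le-\delta_k$. Monotonicity of the Bellman operator gives $e\ge-B/(1-\gamma)$, and hence $-e\le-|e|+2B/(1-\gamma)$. The expected inner product of the bracket with $\theta_k-\theta^*$ is therefore at most
$$-\varepsilon B+\frac{2\sigma_kB}{1-\gamma}-\varepsilon\sigma_k\|e\|_\infty .$$
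For large $k$, this is at most $-\varepsilon\sigma_k\|e\|_\infty$. The bracket is bounded. By Lemma 3, $\|\theta_k-\theta^*\|$ converges and $\sum\alpha_k\sigma_k\|\Phi(\theta_k-\theta^*)\|_\infty<\infty$. The limit must be zero. ∎

## VIII. Comparative Analysis

Corollary 1 is easy to apply because the coordinates in (10) are determined. The vector $\theta$ is the combination whose update does not involve the reward, and $\lambda$ is the combination that tends to zero on the unit problem. In the table, step-size ratios and regularization weights are fixed and positive.

| Rule | Off-policy convergent | Reason |
|---|---|---|
| TD(0), residual gradient | No | One vector |
| GTD | Yes | $W=0$, $w_0>0$ |
| GTD2 | Yes | $W\propto\operatorname{diag}(1,0)$ |
| TDC with ratio $\eta$ | No | $W=\begin{bmatrix}1+\eta&-\gamma\\0&0\end{bmatrix}$, so $W+W^T$ is indefinite |
| TDRC, GTD3, GTD4, GTD5 | No | The reward-free update is not a multiple of $\phi-\gamma\phi'$ |
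| Balanced GTD | Yes | $W\succ0$ |
| Q-learning, Greedy-GQ, every other control rule | No | Theorem 5 |

The negative entries concern changing behavior. They do not contradict the fixed-behavior theorems of [1], [8], [11].

The convergent rules differ in speed. On the unit problem, the ODE model of GTD2 as written in Section III has characteristic polynomial $s^2+s+(1-\gamma)^2$. Its slow mode decays at a rate asymptotic to $(1-\gamma)^2$ as $\gamma\to1$. For balanced GTD the polynomial is $(s+1-\gamma)^2$, and the rate is that of TD(0).

## IX. Conclusion

Among rules of the form (2), convergence under a changing behavior forces the primal-dual structure of GTD. That structure is compatible with the on-policy mean dynamics of TD(0), but not with the Bellman optimality equation.

The traps use a behavior that reacts to the weights, and they sample transitions independently within blocks. When $M\neq0$, their features may be large. We have not shown that a single fixed behavior, or a single trajectory, defeats every control rule. Eligibility traces, normalized updates, matrix gains and separated time scales lie outside (2), and Proposition 2 shows that the last of these can change the answer.

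## References

[1] D. Lee, H.-D. Lim, J. Park, and O. Choi, "New versions of gradient temporal difference learning," arXiv:2109.04033.

[2] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, 1988.

[3] C. Watkins and P. Dayan, "Q-learning," *Machine Learning*, 1992.

[4] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, 1994.

[5] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[6] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, 1997.

[7] R. S. Sutton, C. Szepesvári, and H. R. Maei, "A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation," *NIPS*, 2008.

[8] R. S. Sutton et al., "Fast gradient-descent methods for temporal-difference learning with linear function approximation," *ICML*, 2009.

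[9] S. V. Macua, J. Chen, S. Zazo, and A. H. Sayed, "Distributed policy evaluation under multiple behavior strategies," *IEEE Trans. Autom. Control*, 2015.

[10] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan, and M. Petrik, "Finite-sample analysis of proximal gradient TD algorithms," *UAI*, 2015.

[11] S. Ghiassian et al., "Gradient temporal-difference learning with regularized corrections," *ICML*, 2020.

[12] H.-D. Lim and D. Lee, "Backstepping temporal difference learning," *ICLR*, 2023.

[13] H. Na and D. Lee, "R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes," arXiv:2601.20599.

[14] H. R. Maei, C. Szepesvári, S. Bhatnagar, and R. S. Sutton, "Toward off-policy learning control with function approximation," *ICML*, 2010.

[15] G. Weisz, P. Amortila, and C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," *ALT*, 2021.

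[16] D. Kane, S. Liu, S. Lovett, and G. Mahajan, "Computational-statistical gap in reinforcement learning," *COLT*, 2022.

[17] W. P. Dayawansa and C. F. Martin, "A converse Lyapunov theorem for a class of dynamical systems which undergo switching," *IEEE Trans. Autom. Control*, 1999.

[18] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems, Estimation, and Control*, 1993.

[19] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, 1994.

[20] A. Taylor, B. Van Scoy, and L. Lessard, "Lyapunov functions for first-order methods: Tight automated convergence guarantees," *ICML*, 2018.

[21] J. P. Hespanha, "Uniform stability of switched linear systems: Extensions of LaSalle's invariance principle," *IEEE Trans. Autom. Control*, 2004.

[22] L. Hackman, "Faster gradient-TD algorithms," M.Sc. thesis, University of Alberta, 2012.

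[23] X. Chen et al., "Behavior-induced mirror-prox temporal-difference learning for faster off-policy prediction," arXiv:2605.28849.

[24] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv preprint, 2018.

[25] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," *ICML*, 2021.

[26] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[27] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[28] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[29] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Operations Research*, 2003.

## Appendix A: Proof of Proposition 1

**1) An equilibrium for the Gram matrix.** Let $\mathcal C\subseteq\mathbb V$ be the convex cone generated by zero and the regular velocities. Let $\mathcal P$ be the cone of positive semidefinite matrices of size $m+1$. The polar of $L\mathcal P+\mathcal C$ in $\mathbb V$ is the set of monotone matrices, which is $\{0\}$. Hence $L\mathcal P+\mathcal C=\mathbb V$. By Lemma 2, there are $G_0\succ0$ and $\Gamma_0\in\operatorname{ri}\mathcal C$ such that
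$$L(G_0)+\Gamma_0=0 .$$

**2) Inward velocities.** By Lemma 4(b), Lemma 1 applies to $L$ on $\mathbb V$, with $\mathbb U=\operatorname{span}\mathcal C$. It gives a feedback $J$ and an inner product $(\cdot,\cdot)_*$.

Choose a polytope in $\mathcal C$ that is a neighborhood of $\Gamma_0$ in $\mathbb U$. Choose $\rho>0$ such that, whenever $\|\Delta\|_*\le\rho$, we have $G_0+\Delta\succ0$ and $\Gamma_0+J\Delta$ lies in this polytope. Points of the polytope are nonnegative combinations of regular velocities with bounded coefficient sums. After multiplying $G_0$, $\Gamma_0$, $\rho$ and the polytope by one small positive number, these sums are at most one.

Now $\Gamma_0+J\Delta$ is a convex combination of zero and regular velocities. For $0<\|\Delta\|_*\le\rho$,
$$(\Delta,L(G_0+\Delta)+\Gamma_0+J\Delta)_*=(\Delta,L\Delta+J\Delta)_*<0 .$$
So some $\Gamma$, either zero or a regular velocity, satisfies
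$$(\Delta,L(G_0+\Delta)+\Gamma)_*<0. \tag{13}$$

**3) Features.** Let $q=m+1$, and let $\theta^*$ be the last column of $G_0^{1/2}$. For $X\in\mathbb R^{q\times m}$, the matrix $\Delta(X)=\tilde X^T\tilde X-G_0$ lies in $\mathbb V$. Define
$$\Lambda(X)=\|\Delta(X)\|_*^2/\rho^2,\qquad\mathcal K=\{\Lambda\le1\},\qquad\mathcal R=\{\tfrac12\le\Lambda\le1\}.$$
Both sets are compact, and $\tilde X$ is invertible on $\mathcal K$. The open set $\{\Lambda<\frac12\}$ is nonempty, and it will be our set of initial points.

For $X\in\mathcal R$, choose $\Gamma$ satisfying (13) at $\Delta(X)$, and a local model with this velocity. If $\Gamma=0$, use the model with $y=0$, $z=0$ and $r=0$. Otherwise use a regular model. Put $Z_j=\tilde X^{-T}\tilde y_j^T$, so that $Z_j^TX=y_j$ and $Z_j^T\theta^*=z_j$. The first $n$ columns of $Z_j$ do not depend on $j$.

With these features fixed, the mean update
$$U(X')=\sum_jp_jZ_jF(Z_j^TX',r_j)+X'M$$
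is continuous at $X'=X$. By (5) and (13), $\langle\nabla\Lambda(X),U(X)\rangle<0$.

By compactness, there are finitely many points $X^i$, with features $Z_j^i$, mean updates $U^i$ and radii $\varepsilon_i$, and a number $\eta>0$, with two properties. The open balls $B(X^i,\varepsilon_i)$ cover $\mathcal R$, and
$$\langle\nabla\Lambda,U^i\rangle\le-\eta\quad\text{on }B(X^i,2\varepsilon_i). \tag{14}$$

**4) The problem.** Create the following states.

- An absorbing state $o$, with zero features.
- For each $i$, a state $s^i$ and successors $s_j^i$, whose features are the first and the last $n$ columns of $Z_j^i$ respectively. Action $1$ at $s^i$ leads to $s_j^i$ with the probability and reward of the local model.
- For each coordinate vector of $\mathbb R^q$, a *basis state* whose features all equal that vector.

For $n\ge2$, add further states as follows. For $X\in\mathcal K$ and $\|\xi\|=1$, the vectors $X\xi$ and $\theta^*$ are linearly independent, so some $w$ satisfies $w^T\theta^*>0>w^TX\xi$. By compactness, finitely many such $w$ suffice for all $(X,\xi)$. For each of them, add a state where action $1$ has feature $w$ and the other actions have feature zero.

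Every pair whose transition is not yet specified leads to $o$, with reward $\phi(s,a)^T\theta^*$. By (3), $\Phi\theta^*$ solves the Bellman optimality equation. The basis states give full column rank. For $n\ge2$ the problem is deterministic, and every policy that is greedy for $\Phi X\xi$ errs at one of the added states.

The polynomial $\prod_\pi\det A_{d,\pi}$ in $d$ is nonzero when $d$ is uniform on the pairs at basis states. Admissible distributions are therefore dense. Updates are bounded on bounded sets, so by (14) we can choose an admissible $d^i$, close to the point mass at $(s^i,1)$, whose mean update $\bar U^i$ satisfies
$$\langle\nabla\Lambda,\bar U^i\rangle\le0\quad\text{on }B(X^i,2\varepsilon_i). \tag{15}$$

**5) The schedule.** Let $c_2>0$ bound $\|ZF(Z^TX,r)+XM\|$ over all transitions and all $X\in\mathcal K$. Put $\varepsilon=\min_i\varepsilon_i$ and $\tau=\varepsilon/(2c_2)$. If a block starts at $X$, choose any $d^i$ with $\|X-X^i\|<\varepsilon_i+\varepsilon/2$. If there is none, choose $d^1$.

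Let $k^*$ be the first time the iterates leave $\mathcal K$. For $k<k^*$, the iterate $X_k$ is within $c_2\tau=\varepsilon/2$ of the first iterate of its block. If also $X_k\in\mathcal R$, then a suitable index existed at the start of the block. For the chosen index, $X_k\in B(X^i,2\varepsilon_i)$, so (15) applies.

The function $\chi=(\Lambda-\frac12)_+^2$ has a locally Lipschitz gradient. This gradient is a nonnegative multiple of $\nabla\Lambda$, and it vanishes on $\mathcal K\setminus\mathcal R$. If all $\alpha_k\le1$, there is thus a constant $c_3\ge1$ such that
$$\mathbb E[\chi(X_{k+1})\,|\,\mathcal F_k]\le\chi(X_k)+c_3\alpha_k^2\quad\text{on }\{k<k^*\}.$$
Since $\chi(X_0)=0$ and $\chi(X_{k^*})>1/4$, stopping at $k^*$ gives
$$\Pr(k^*<\infty)\le4c_3\sum_k\alpha_k^2 .$$
If some $\alpha_k>1$, this bound is trivial. ∎

## Appendix B: Proof of Theorem 3(b)

Let $V_k=\|\theta_k-\theta^*\|^2+\|\lambda_k\|^2$. Under $d$, the mean direction of $\theta$ is $A_d^T\lambda\kappa$. The mean direction of $\lambda$ is $-A_d(\theta-\theta^*)\kappa^T$ minus the damping. The two coupling terms cancel in the drift of $V_k$. As $\mathcal D$ is finite, there are $c_4,c_5>0$ such that
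$$\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-c_4\alpha_k\|\lambda_k\|^2+c_5\alpha_k^2(1+V_k).$$

It follows that $\sup_k\mathbb EV_k<\infty$. Hence the martingale formed by the centered increments of (9) is bounded in $L^2$ and converges. By Lemma 3, $V_k$ converges and $\sum\alpha_k\|\lambda_k\|^2<\infty$, with probability one. Fix a path with all these properties.

The iterates are bounded, so $\|\lambda_{k+1}-\lambda_k\|=O(\alpha_k)$. Also $\liminf\|\lambda_k\|=0$, because $\sum\alpha_k=\infty$. For any $\epsilon>0$, each sufficiently late passage of $\|\lambda_k\|$ from $\epsilon$ to $2\epsilon$ adds at least a fixed positive amount to $\sum\alpha_k\|\lambda_k\|^2$. There are only finitely many such passages, so $\lambda_k\to0$.

Let block $j$ start at time $k_j$, use the distribution $d_j$, and have total step-size $t_j$. Then $t_j\to\tau$. Since $\lambda_k\to0$ and the martingale converges, $\theta$ varies by $o(1)$ within the block. Summing the dual update over the block gives
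$$\lambda_{k_{j+1}}-\lambda_{k_j}=-t_jA_{d_j}(\theta_{k_j}-\theta^*)\kappa^T+o(1).$$
The left side tends to zero, $\kappa\ne0$, and the finitely many matrices $A_d$ are nonsingular. Therefore $\theta_{k_j}\to\theta^*$ and $V_{k_j}\to0$. Since $V_k$ converges, its limit is zero. ∎
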